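# Self-Scaling Input Perturbations for Adaptive Control under Arbitrary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adaptive regulation of a linear system with unknown dynamics and quadratic cost, when the disturbance is an arbitrary and possibly unbounded sequence. We give a regulator whose input perturbations scale with the observed signals. Its expected regret at time $n$ is at most a constant times $1+\sum_{k\le n}k^{-1/2}(w_k^*)^2$, where $w_1^*\ge\dots\ge w_n^*$ are the sizes of the first $n$ disturbances. A matching lower bound holds for every profile of sizes. With high probability, the upper bound holds uniformly over time at the price of an iterated logarithm. For sub-Weibull noise, this improves the rate $n^{1/2}\log^{2\vee 4/\alpha}(n/\delta)$ of Faradonbeh, Tewari and Michailidis to $n^{1/2}\log^{1/2}(\delta^{-1}\log n)$.

## 1 Introduction

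A linear system with quadratic cost is the basic model for studying how a controller should act while it is still learning the plant. Performance is measured by regret, the cost in excess of that of the optimal feedback. Early square-root bounds relied on optimism [2]. Faradonbeh, Tewari and Michailidis [1] showed that it suffices to perturb the input of a greedy regulator. Their main result [1, Theorem 3] concerns independent mean-zero noise with non-degenerate covariances and sub-Weibull tails of exponent $\alpha$. It bounds the regret by $Cn^{1/2}\log^{2\vee4/\alpha}(n/\delta)$, uniformly over time, with probability $1-\delta$.

Two lines of work followed. For identically distributed Gaussian noise, the rate $n^{1/2}$ is optimal [3, 4]. It is attained in probability [5], in expectation [6], and almost surely up to logarithmic factors [7]. The second line treats bounded adversarial disturbances [8, 9]. There, the closest result to ours is that of Simchowitz [10], who obtains regret $n^{1/2}\operatorname{polylog}n$ for unknown dynamics, against a class of linear controllers. Unbounded independent noise is treated in [11], for known dynamics.

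These results for unknown dynamics fix a noise scale and charge every time step at that scale. They do not determine the cost of learning when the disturbance dies out, arrives in bursts, or grows without bound.

This paper determines that cost, with no assumption on the size or distribution of the disturbance. Let $w_1^*\ge\dots\ge w_n^*$ be the norms of the first $n$ disturbances, sorted, and put
$$\Lambda_n=\sum_{k=1}^n\frac{(w_k^*)^2}{\sqrt k}.\tag{1}$$
This is the squared Lorentz $\ell^{4,2}$ norm. One regulator, knowing neither $n$ nor $\Lambda_n$, has expected regret $O(1+\Lambda_n)$ on every sequence (Theorem 3). No regulator does better in the worst case, for any profile of sizes, even if the profile is announced (Theorem 5). Theorem 3 also gives high probability bounds that are uniform over time. Bounded disturbances are a special case, in which the expected regret is $O(n^{1/2})$ with no logarithmic factor.

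Several ingredients are borrowed. The comparator class and the use of online convex optimization with memory come from [8, 9], and absorbing model error by strong convexity comes from [9, 10]. We use adaptive step sizes [12], a penalty for clipping [13], and the normalizing signals of robust adaptive control [14]. The estimator combines symmetric test signals [15], Huber's score [16], and a convex stability constraint [17]. Pulses scaled to the observed signals, with monitored restarts, appear in [6] for Gaussian noise. The lower bound uses the van Trees method [4, 18] and the perturbation direction of [3]. The main new step is a restart rule, and an accounting over level sets of the disturbance, under which all changes of scale together cost only $O(1+\Lambda_n)$.

Section 2 formulates the problem. Section 3 gives general regret and identification bounds, and Section 4 presents the regulator and the main results. Proofs are in the appendix.

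We write $A'$ for the transpose, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $e_i$ is the $i$th coordinate vector. Signals vanish at negative times.

## 2 Problem Formulation

The state $x(t)\in\mathbb R^p$ and input $u(t)\in\mathbb R^r$ satisfy
$$x(t+1)=A_0x(t)+B_0u(t)+w(t+1),\qquad w(0):=x(0).$$
The parameter $\theta_0=[A_0,B_0]$ is unknown. The cost of a policy $\pi$ at time $t$ is $c_t(\pi)=x(t)'Qx(t)+u(t)'Ru(t)$, with known $Q,R\succ0$.

For a stabilizable $\theta=[A,B]$, let $K(\theta)$ be the positive definite solution of the Riccati equation
$$K=Q+A'KA-A'KB(R+B'KB)^{-1}B'KA,$$
and let $L(\theta)=-(R+B'KB)^{-1}B'KA$. The policy $\pi^\star$ applies $u(t)=L(\theta_0)x(t)$. As in [1], regret compares two policies on the same disturbance:
$$\mathcal R_n(\pi)=\sum_{t<n}\big[c_t(\pi)-c_t(\pi^\star)\big].$$

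**Assumption 1.** The disturbance $\{w(t)\}_{t\ge0}$ is a fixed sequence in $\mathbb R^p$.

Probabilities refer to the regulator's own randomization. By conditioning, the results cover every random disturbance that is independent of this randomization. That independence is also assumed in [1].

As in [1], a stabilizing gain $L_0$ is given. Write
$$u(t)=L_0x(t)+v(t),\qquad D=A_0+B_0L_0,\qquad G_i=D^{i-1}B_0\quad(i\ge1).$$
Fix $\kappa\ge2$ and set $\rho=1-1/\kappa$. Let $\Pi_\kappa$ be the class of policies
$$v(t)=\sum_{i\ge0}Z_iw(t-i),\qquad\|Z_i\|\le\kappa\rho^i.\tag{2}$$
The policy $\pi^\star$ has the coefficients $Z_i=(L(\theta_0)-L_0)(A_0+B_0L(\theta_0))^i$.

**Assumption 2.** We have $\|B_0\|\le\kappa$ and $\pi^\star\in\Pi_\kappa$. Moreover, $D'PD\preceq\rho^2P$ for some $I\preceq P\preceq\kappa^2I$.

The last condition implies $\|D^i\|\le\kappa\rho^i$. Whenever $L_0$ stabilizes $\theta_0$, Assumption 2 holds on a neighborhood of $\theta_0$ for all large $\kappa$. Subsection 4.1 removes the need to know $\kappa$.

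For general disturbances $\pi^\star$ need not be a good policy, so we bound the larger quantity
$$\overline{\mathcal R}_n(\pi)=\sup_{\pi^\circ\in\Pi_\kappa}\sum_{t<n}\big[c_t(\pi)-c_t(\pi^\circ)\big]\ \ge\ \mathcal R_n(\pi).$$

**Problem 1 (Regulation).** Find the smallest attainable regret bound that depends only on the sizes of the disturbances, regardless of their order.

**Problem 2 (Identification).** Estimate the dynamics at a rate that does not depend on those sizes.

**Remark 1.** Unless stated otherwise, "constant" means a positive number depending only on $p,r,\kappa,Q,R,L_0$. The constants $C,c$ may change from line to line.

## 3 Scaled Input Perturbations

Put $\lambda=\rho^{1/3}$. For a signal $z$, define
$$[z]_t=\Big(\sum_{i\ge0}\lambda^{2i}\|z(t-i)\|^2\Big)^{1/2}.$$
Let $\phi(t)$ stack the vectors $\lambda^ix(t-i)$ and $\lambda^iv(t-1-i)$, for $i\ge0$. The observed *scale* $a(t)>0$ is given by
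$$a(t)^2=\lambda^{2t}+\|\phi(t)\|^2=\lambda^{2t}+[x]_t^2+[v]_{t-1}^2 .$$

**Definition 1.** A *model* is a pair $(\hat D,\hat B)$ with $\|\hat D^i\|\le\kappa\rho^i$ for all $i$, and with the entries of $\hat B$ in $[-\kappa^2,\kappa^2]$. Its impulse response and its error are
$$\hat G_i=\hat D^{i-1}\hat B,\qquad\epsilon=\sup_{i\ge1}\lambda^{-2i}\|\hat G_i-G_i\|.$$

Every model has $\epsilon\le C$. We write $(\hat Gv)(t)=\sum_{i\ge1}\hat G_iv(t-i)$, and define $Gv$ likewise.

### 3.1 Regret Bound

The cost equals $\|s(t)\|^2$, and $v$ acts on $s$ through the matrices $H_i$, where
$$s(t)=\begin{bmatrix}Q^{1/2}x(t)\\R^{1/2}u(t)\end{bmatrix},\qquad H_0=\begin{bmatrix}0\\R^{1/2}\end{bmatrix},\qquad H_i=\begin{bmatrix}Q^{1/2}\\R^{1/2}L_0\end{bmatrix}G_i\quad(i\ge1).$$
Define $\hat H_i$ in the same way from $\hat G_i$. The constants $\beta$ and $\epsilon_0$ below are fixed in Appendix A.1.

**Definition 2.** A *clipped gradient policy* divides time into intervals called *episodes*. Let $t_0=t_0(t)$ be the start of the episode containing $t$. At time $t$ the policy holds a model, with error $\epsilon(t)$, and computes the radius
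$$b(t)=\beta[x-\hat Gv]_t+a(t)/\beta .$$
Each time is of one of two kinds.

- At a *probing* time, $v(t)$ is any vector of norm at most $a(t)/\beta$.
- At a *regular* time, $v(t)$ is the projection of $M_t\phi(t)$ onto the centered ball of radius $b(t)$.

In each episode $M_{t_0}=0$. At every time, the policy uses its current model to form the convex function
$$f_t(M)=2\sum_{i=0}^{t-t_0}\Big\{s(t)'\hat H_iM\phi(t-i)+\|s(t)\|\,\|\hat H_i\|\big(\|M\phi(t-i)\|-b(t-i)\big)_+\Big\}.$$
Then $M_{t+1}$ is the projection of $M_t-F_t^{-1/2}\nabla f_t(M_t)$ onto $\{\|M\|_F\le\beta\}$. Here $F_t=\sum_{\tau=t_0}^ta(\tau)^4$, and $\nabla$ denotes a subgradient.

**Theorem 1.** *Let $\chi(t)=1$ if $t$ is a probing time or $\epsilon(t)>\epsilon_0$, and let $\chi(t)=0$ otherwise. Every clipped gradient policy satisfies, on every sample path and for all $n$,*
$$\overline{\mathcal R}_n\le C\sum_{\text{episodes }E}\Big(\sum_{t\in E,\,t<n}a(t)^4\Big)^{1/2}+C\sum_{t<n}a(t)^2\Big[\epsilon(t)^2+\sum_{i=0}^{t-t_0}\lambda^i\chi(t-i)\Big].$$

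The first term is the cost of learning the best comparator. The model error enters quadratically, although no noise is assumed to average out. The theorem does not require the closed loop to be stable.

### 3.2 Identification Bound

Put $h=p+1$. An *experiment* with parameters $(m,\eta)$ consists of $m$ consecutive blocks of $h$ steps. It starts at a stopping time, its parameters are determined by the past, and it may be interrupted.

Each block is independently declared probing with probability $\eta$, and is regular otherwise. In a probing block starting at $t$, draw $\xi$ uniformly from $\{\pm e_1,\dots,\pm e_r\}$ and apply
$$v(t)=\xi\,a(t)/\beta,\qquad v(t+1)=\dots=v(t+h-1)=0.$$
Let $\mathbf x\in\mathbb R^{hp}$ stack the normalized responses $\beta x(t+l)/a(t)$, for $1\le l\le h$.

Let $\Gamma$ stack $G_1,\dots,G_h$. Let $\psi$ be truncation to $[-Y,Y]$, with the constant $Y$ fixed in Appendix A.2. Estimate $\Gamma_{ki}$ by a root $g$ of
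$$\sum_{\text{probing blocks with }\xi=\pm e_i}\psi(\xi_i\mathbf x_k-g)=0,\tag{3}$$
truncated to $[-\kappa^2,\kappa^2]$. This gives matrices $\tilde G_1,\dots,\tilde G_h$. Next solve the semidefinite program
$$\min_{P,\Xi}\ \max_{1\le i\le p}\|P\tilde G_{i+1}-\Xi\tilde G_i\|\quad\text{subject to}\quad I\preceq P\preceq\kappa^2I,\quad\begin{bmatrix}\rho^2P&\Xi'\\\Xi&P\end{bmatrix}\succeq0,\tag{4}$$
and return $\hat D=P^{-1}\Xi$ and $\hat B=\tilde G_1$. Ties are broken by a fixed rule.

Call a block starting at $t$ *calm* if $a(t+h)\le4\lambda^{-4h}a(t)$.

**Theorem 2.** *The returned pair is a model. Let $\epsilon$ be its error, and let $\mathcal E$ be the event that the experiment is completed and at least half of its blocks are calm. Conditionally on the past at the start of the experiment,*
$$\mathbb P(\mathcal E,\ \epsilon>z)\le C\exp(-c\,\eta mz^2)\qquad\text{for all }z>0.$$

Put $\hat\theta=[\hat D-\hat BL_0,\ \hat B]$. We have $\|\hat B-B_0\|\le\epsilon$ and
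$$(\hat D-D)G_i=(\hat G_{i+1}-G_{i+1})-\hat D(\hat G_i-G_i).$$
So if $\theta_0$ is controllable, then $\|\hat\theta-\theta_0\|\le C(\theta_0)\epsilon$. In general only the impulse response is identifiable, because two systems with the same $G_i$ produce identical data under suitable fixed disturbances.

## 4 Self-Scaling Regulator

The regulator is a clipped gradient policy. Its episodes are divided into *epochs*, indexed by $j=1,2,\dots$ over the whole run.

> **Algorithm 1.** Inputs: $L_0$, $\kappa$, and a nondecreasing sequence $\mu_j\ge1$.
>
> 1. Start an episode at the current time $t$. Set $m=1$, the *cap* $U=2a(t)^2$, and the model $(\hat D,\hat B)=(0,0)$.
> 2. Start the next epoch $j$. Run an experiment with $m$ blocks and $\eta=1\wedge\sqrt{\mu_j/m}$.
> 3. On observing each new state $x(t)$, including the one that closes the last block, test whether $a(t)^2>U$. If so, interrupt the epoch and go to step 1 before choosing $u(t)$.
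> 4. If the epoch ends without interruption, it is *completed*. Adopt the model it returns, double both $m$ and $U$, and go to step 2.

The cap has three uses. It forces most blocks of a completed epoch to be calm, and it limits the damage from a destabilizing model. It also grows with the length of an episode, so the cost of forgetting a long episode can be charged to the large signal that ended it.

Define
$$\bar w_n=1\vee\max_{t\le n}\|w(t)\|,\qquad\ell_n=\log\big(\delta^{-1}\log(2+n+\Lambda_n)\big).$$

**Theorem 3.** *There are constants $\mu$ and $C$ such that, under Assumptions 1 and 2, Algorithm 1 has the following properties.*

*(i) If $\mu_j\equiv\mu$, then for all $n\ge1$,*
$$\mathbb E\,\overline{\mathcal R}_n\le C(1+\Lambda_n).$$

*(ii) Let $0<\delta\le1/2$ and $\mu_j=\mu\log(2j/\delta)$. With probability at least $1-\delta$, simultaneously for all $n\ge1$,*
$$\overline{\mathcal R}_n\le C(1+\Lambda_n)\,\ell_n^{1/2},\qquad\|x(n)\|^2\le C\bar w_n^2,$$
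*and*
$$\epsilon(n)^2\le Cn^{-1/2}\log^{1/2}(\delta^{-1}\log n)\quad\text{whenever }n\ge C\bar w_n^2 .$$

The following examples show how the bound adapts. The regulator is not told which case it faces.

| Disturbance | Upper bound on $\Lambda_n$ |
|---|---|
| All terms of size at most $1$ | $2\sqrt n$ |
| Only $k$ nonzero terms, of size at most $1$ | $2\sqrt k$ |
| Size at most $(t+1)^{-1/4}$ at time $t$ | $1+\log n$ |
| Size at most $1$, except for $k$ shocks of size $\sigma$ | $2\sqrt n+2\sigma^2\sqrt k$ |

For comparison with [1], we specialize to its tail condition.

**Corollary 1.** *Let $x(0)$ be fixed. Let $w(1),w(2),\dots$ be independent, with $\mathbb P(\|w(t)\|>z)\le c_1\exp(-c_2z^\alpha)$ for all $z>0$. With probability at least $1-2\delta$, the regulator of Theorem 3(ii) satisfies*
$$\sup_{n\ge n_0}\frac{\mathcal R_n}{n^{1/2}\log^{1/2}(\delta^{-1}\log n)}\le C,\qquad n_0=C\log^{2+4/\alpha}(2/\delta).$$
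*Here $C$ also depends on $c_1,c_2,\alpha$ and $x(0)$.*

Thus the factor $\log^{2\vee4/\alpha}(n/\delta)$ of [1, Theorem 3] becomes the square root of an iterated logarithm, for every $\alpha$. The conditions on the noise means and covariances are dropped, and stability is proved as part of the result.

For controllable systems, the squared identification error has the same power of $n$ as the bound $n^{-1/2}\log^{2/\alpha-1}(n/\delta)$ in [1]. Our logarithmic factor is asymptotically smaller for $\alpha<2$. It is larger for $\alpha\ge2$, where [1] benefits from spending more energy on perturbations.

### 4.1 Unknown Stability Margin

The regulator of [1] does not use a bound such as $\kappa$. We can dispense with it at an arbitrarily slowly growing price.

**Theorem 4.** *Let $\omega(n)\ge1$ be nondecreasing and tend to infinity, and let $0<\delta\le1/2$. There is a regulator depending only on $Q,R,L_0,\omega,\delta$ with the following property. For every $\theta_0$ stabilized by $L_0$ and every fixed disturbance, with probability at least $1-\delta$,*
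$$\mathcal R_n\le C'\,\omega(n)(1+\Lambda_n)\,\ell_n^{1/2}\qquad\text{for all }n\ge1.$$
*The factor $C'$ depends only on $\theta_0,Q,R,L_0,\omega$.*

Take $\omega(n)$ of order $(\log\log n)^{1/2}$. Under the noise of Corollary 1, this gives regret $O(n^{1/2}\log(\delta^{-1}\log n))$ with no knowledge of the system beyond $L_0$.

### 4.2 Optimality for Every Profile

**Theorem 5.** *Let $\mathcal U$ be a nonempty open set of stabilizable parameters. There are $c>0$ and $n_1$, depending only on $\mathcal U,Q,R$, with the following property. Let $n\ge n_1$ and $\sigma_0\ge\dots\ge\sigma_{n-1}>0$. For every adaptive policy, even one that knows $n$, $\mathcal U$ and the $\sigma_t$, there are $\theta_0\in\mathcal U$ and a fixed disturbance with $\|w(t)\|\le\sigma_t$ such that*
$$\mathbb E\,\mathcal R_n\ge c\sum_{t<n}\frac{\sigma_t^2}{\sqrt{t+1}}.$$

Suppose that Assumption 2 holds on $\mathcal U$, and choose units so that $\sigma_0\ge1$. Theorems 3(i) and 5 then solve Problem 1: for $n\ge n_1$,
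$$\inf_\pi\ \sup_{\theta_0\in\mathcal U}\ \sup_{w:\ w_k^*\le\sigma_{k-1}\ \forall k}\mathbb E\,\mathcal R_n(\pi)\ \asymp\ \sum_{k=1}^n\frac{\sigma_{k-1}^2}{\sqrt k}.$$
The implied constants do not depend on $n$ or on the profile. The same holds for $\overline{\mathcal R}_n$.

For instance, consider disturbances with $\sum_{t<n}\|w(t)\|^q\le1$. The minimax regret has order
$$1\quad(2\le q<4),\qquad\sqrt{\log n}\quad(q=4),\qquad n^{1/2-2/q}\quad(q>4).$$
The upper bounds follow from Hölder's inequality. For the lower bounds, take $\sigma_t$ proportional to $2^{-t}$, to $(t+1)^{-1/4}$, and to $1$, respectively.

## 5 Concluding Remarks

The minimax cost of learning to regulate a linear system is, up to constants, the squared $\ell^{4,2}$ norm of the disturbance. One regulator attains it for all horizons and all sequences.

The constants are not optimized and may grow exponentially with the dimension. The regulator stores its whole past and, unlike that of [1], is not a certainty-equivalent rule. Its high probability version takes $\delta$ as an input, and we do not show that the factor $\ell_n^{1/2}$ is necessary. Disturbances that react to the probes are not covered. Extensions to the partial observations and non-quadratic costs allowed in [10] are left for future work.

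## Appendix A: Proofs

We repeatedly use $a(t-i)\le\lambda^{-i}a(t)$ and $[z]_{t-i}\le\lambda^{-i}[z]_t$. The matrices $G_i,\hat G_i,H_i,\hat H_i,Z_i$ all have norm at most $C\lambda^{3i}$.

### A.1 Proof of Theorem 1

Let $y(t)=\sum_{i\ge0}D^iw(t-i)$, so that $x=y+Gv$. Fix $\pi^\circ\in\Pi_\kappa$ and mark its signals by $\circ$.

**Choice of constants.** We have
$$w(t)=x(t)-Dx(t-1)-B_0v(t-1)=y(t)-Dy(t-1).\tag{5}$$
Substituting the first expression in (2) gives $v^\circ(t)=M^\circ\phi(t)$. Here $\phi$ is the regressor of the adaptive policy, and $M^\circ$ is the fixed matrix with blocks $\lambda^{-i}(Z_i-Z_{i-1}D)$ and $-\lambda^{-i}Z_iB_0$, where $Z_{-1}=0$.

This, the second expression in (5), and Minkowski's inequality give a constant $C_0\ge1$ such that
$$\begin{gathered}\|M^\circ\|_F\le C_0,\qquad\|v^\circ(t)\|\le C_0[y]_t,\\ a(t)\le\lambda^t+[y]_t+C_0[v]_{t-1},\qquad[(G-\hat G)v]_t\le C_0\,\epsilon(t)[v]_{t-1}.\end{gathered}\tag{6}$$
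Set $\beta=4C_0/(1-\lambda)$ and $\epsilon_0=1/(C_0\beta^2)$. If $\epsilon(t)\le\epsilon_0$, then $\beta[x-\hat Gv]_t$ is within $a(t)/\beta$ of $\beta[y]_t$. Hence
$$\|v^\circ(t)\|\le b(t)\le\beta[y]_t+2a(t)/\beta\qquad\text{if }\epsilon(t)\le\epsilon_0.\tag{7}$$
Whatever the model, $b(t)$, $\|v(t)\|$, $\|v^\circ(t)\|$, $\|s(t)\|$ and $\|w(t)\|$ are at most $Ca(t)$.

**Model error.** Put $d=v-v^\circ$. Then $s(t)-s^\circ(t)=\sum_iH_id(t-i)$. Since $d=(u-u^\circ)-L_0(x-x^\circ)$, we also have $\|s(t)-s^\circ(t)\|^2\ge c\|d(t)\|^2$. The identity $\|s\|^2-\|s^\circ\|^2=2s'(s-s^\circ)-\|s-s^\circ\|^2$ now gives
$$\sum_{t<n}\big(\|s(t)\|^2-\|s^\circ(t)\|^2\big)\le2\sum_{t<n}\sum_{i\ge0}s(t)'H_id(t-i)-c\sum_{t<n}\|d(t)\|^2 .$$
Replace $H_i$ by the matrix $\hat H_i$ held at time $t$. The double sum changes by at most
$$C\sum_{t<n}a(t)\epsilon(t)\sum_{i\ge1}\lambda^{2i}\|d(t-i)\|\le c\sum_{t<n}\|d(t)\|^2+C\sum_{t<n}\epsilon(t)^2a(t)^2 .$$
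It remains to bound $2\sum_t\sum_is(t)'\hat H_id(t-i)$ over the times $t<n$ of one episode. Let $F$ be the last value of $F_t$ among these times.

**One episode.** The term with indices $(t,i)$ is at most $C\lambda^ia(t)^2$ in absolute value. Since $a(t)^2\le\sqrt F$, the terms with $i>t-t_0$ sum to at most $C\sqrt F$.

For $i\le t-t_0$, let $f_{t,i}$ be the $i$th summand of $f_t$, including the factor 2. It is convex and $C\lambda^ia(t)^2$-Lipschitz. We claim that
$$2s(t)'\hat H_id(t-i)\le f_{t,i}(M_{t-i})-f_{t,i}(M^\circ)+C\lambda^ia(t)^2\chi(t-i).\tag{8}$$
If $\chi(t-i)=1$, this follows from the preceding bounds. If $\chi(t-i)=0$, then
$$\|v(t-i)-M_{t-i}\phi(t-i)\|=\big(\|M_{t-i}\phi(t-i)\|-b(t-i)\big)_+,$$
while the penalty at $M^\circ$ vanishes by (7). So (8) follows from the Cauchy–Schwarz inequality.

Projection is nonexpansive, so with $\nabla_t=\nabla f_t(M_t)$,
$$f_t(M_t)-f_t(M^\circ)\le\frac{\sqrt{F_t}}2\Big(\|M_t-M^\circ\|_F^2-\|M_{t+1}-M^\circ\|_F^2\Big)+\frac{\|\nabla_t\|_F^2}{2\sqrt{F_t}}.$$
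Here $M_{t+1}$ denotes the update before any reset. We have $\|\nabla_t\|_F\le Ca(t)^2$ and $\sum_ta(t)^4/\sqrt{F_t}\le2\sqrt F$. Summation by parts gives
$$\sum_t\big[f_t(M_t)-f_t(M^\circ)\big]\le C\sqrt F.$$

Finally, replacing $M_t$ by $M_{t-i}$ in each $f_{t,i}$ costs at most
$$C\sum_{i\ge1}\lambda^i\sum_{k=1}^i\ \sum_{t\ge t_0+k}\frac{a(t)^2a(t-k)^2}{\sqrt{F_{t-k}}}.\tag{9}$$
Since $a(\tau)^2\le\sqrt{F_\tau}$,
$$\begin{aligned}\frac{a(t)^2a(t-k)^2}{\sqrt{F_{t-k}}}&\le\frac{a(t)^2a(t-k)^2}{\sqrt{F_t}}+\sqrt{F_t}-\sqrt{F_{t-k}}\\&\le\frac{a(t)^4}{2\sqrt{F_t}}+\frac{a(t-k)^4}{2\sqrt{F_{t-k}}}+\sqrt{F_t}-\sqrt{F_{t-k}}.\end{aligned}$$
The innermost sum in (9) is therefore at most $(2+k)\sqrt F$, and (9) is at most $C\sqrt F$. Sum (8) and add over episodes. The resulting bound does not depend on $\pi^\circ$. ∎

### A.2 Proof of Theorem 2

**The first $h$ responses.** For a block starting at $t$, let $\zeta$ stack the vectors
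$$\frac\beta{a(t)}\Big(D^lx(t)+\sum_{\tau=1}^lD^{l-\tau}w(t+\tau)\Big),\qquad1\le l\le h.$$
As $w$ is fixed, $\zeta$ is determined before the block's random choices. In a completed probing block, $\mathbf x=\Gamma\xi+\zeta$.

In any calm block, $\|w(t+\tau)\|\le Ca(t+h)\le Ca(t)$ for $1\le\tau\le h$. So there is a constant $Y\ge1$ such that $\|\zeta\|\le Y-1$ in every calm block. This defines $Y$.

Fix an entry $(k,i)$ and $0<z\le1$. For each block $b$ that is begun, put
$$T_b=\mathbf 1\{\text{probing},\ \xi=\pm e_i\}\,\psi(\xi_i\zeta_k-z),\qquad I_b=\mathbf 1\{\|\zeta\|\le Y-1\}.$$
Set both to zero for blocks that are not begun. The variable $I_b$ is predictable. Since $\psi$ is odd and nondecreasing, a block that is begun satisfies
$$\mathbb E[T_b\mid\text{past}]=\frac\eta{2r}\big[\psi(\zeta_k-z)-\psi(\zeta_k+z)\big]\le-\frac{\eta z}rI_b .$$
Also $|T_b|\le Y$ and $\mathbb E[T_b^2\mid\text{past}]\le\eta Y^2$. Take $\vartheta=z/(4rY^2)$, and use $e^x\le1+x+x^2$ for $|x|\le1$. Successive conditioning gives
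$$\mathbb E\exp\Big(\vartheta\sum_bT_b+\frac{\vartheta\eta z}r\sum_bI_b-\vartheta^2\eta Y^2m\Big)\le1.$$

On $\mathcal E$ we have $\sum_bI_b\ge m/2$. If in addition the chosen root of (3) is at least $\Gamma_{ki}+z$, then $\sum_bT_b\ge0$ by monotonicity. By Markov's inequality, these events occur together with probability at most $\exp(-\eta mz^2/(16r^2Y^2))$. The lower tail is symmetric.

Truncation does not increase the error, since $|\Gamma_{ki}|\le\kappa^2$, and it bounds the error by $2\kappa^2$. Put $\tilde\epsilon=\max_{i\le h}\|\tilde G_i-G_i\|$. A union bound, with a smaller $c$ to cover $z>1$, gives
$$\mathbb P(\mathcal E,\ \tilde\epsilon>z)\le C\exp(-c\eta mz^2)\qquad\text{for all }z>0 .$$

**The whole response.** By Schur complementation, (4) gives $\hat D'P\hat D\preceq\rho^2P$. Hence the output is a model.

The matrix $P$ of Assumption 2, with $\Xi=PD$, is feasible in (4) and has value at most $C\tilde\epsilon$. The minimizer satisfies $\|P^{-1}\|\le1$, so $\|\tilde G_{i+1}-\hat D\tilde G_i\|\le C\tilde\epsilon$ for $i\le p$. Therefore the matrices $E_i=(\hat D-D)D^iB_0$ satisfy $\|E_i\|\le C\tilde\epsilon$ for $0\le i<p$.

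By the Cayley–Hamilton theorem, $E_i$ obeys the recurrence given by the characteristic polynomial of $D$. The companion matrices of monic polynomials of degree $p$ with roots of modulus at most $\rho$ form a compact set. Their resolvents are uniformly bounded on the circle of radius $\lambda^{5/2}>\rho$. Cauchy's formula bounds their $i$th powers by $C\lambda^{5i/2}$, so $\|E_i\|\le C\tilde\epsilon\lambda^{5i/2}$ for all $i$. Finally,
$$\hat G_{i+1}-G_{i+1}=\hat D^i(\hat B-B_0)+\sum_{l<i}\hat D^{i-1-l}E_l$$
has norm at most $C\tilde\epsilon(i+1)\lambda^{5i/2}$. Thus $\epsilon\le C\tilde\epsilon$. ∎

### A.3 Proof of Theorem 3

Let $m_j,U_j,\eta_j,\epsilon_j$ be the quantities in force during epoch $j$, and let $U(t)$ be the cap at time $t$. Let $g_e$ be the initial cap of episode $e$. By construction,
$$a(t)^2\le U(t),\qquad U_{j+1}\ge2U_j,\qquad U_j=m_jg_e\ \text{ in episode }e,\qquad g_e\ge2 .$$
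If $t$ and $t+i$ lie in the same episode, then $U(t+i)\le2(1+i)U(t)$, because epoch lengths double.

Call epoch $j$, and each of its times, *bad* if $m_j>\mu_j$ and $\epsilon_j>\epsilon_0$. When $m_j\le\mu_j$, all times of the epoch are probing. So $\chi(t)=1$ only at probing or bad times. The constants in Steps 1–4 do not depend on the sequence $\mu_j$.

**Step 1: completed epochs are informative.** Suppose an epoch of $m$ blocks is completed. Its episode has then run for $2m-1$ blocks, during which $a$ has grown by a factor at most $\sqrt{2m}$. Every block multiplies $a$ by at least $\lambda^h$. If more than $m/2$ blocks were not calm, the total factor would be at least
$$\lambda^{2hm}(4\lambda^{-4h})^{m/2}=2^m>\sqrt{2m},$$
a contradiction.

Let $\mathcal C_j$ be the event that epoch $j$ is completed, and let $\mathcal F_j$ be the past at its start. Theorem 2 gives
$$\mathbb P(\mathcal C_j,\ \epsilon_{j+1}>z\mid\mathcal F_j)\le C\exp(-c\,\eta_jm_jz^2).\tag{10}$$
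We always have $\eta_jm_j\ge\sqrt{m_j}$. Moreover,
$$\eta_jm_j\ge\sqrt{\mu_jm_j/2}\ge\mu_j/2\qquad\text{if }2m_j>\mu_{j+1}.\tag{11}$$

**Step 2: the scale follows the disturbance.** At a time that is not bad, (7) or the probing rule gives $\|v(t)\|\le\beta[y]_t+2a(t)/\beta$. At a bad time, $\|v(t)\|\le C\sqrt{U(t)}$. By (6) and $[v]_t\le\lambda[v]_{t-1}+\|v(t)\|$,
$$[v]_t\le\frac{1+\lambda}2[v]_{t-1}+C\Big(\lambda^t+[y]_t+\sqrt{U(t)}\,\mathbf 1\{t\text{ bad}\}\Big).$$
Also $[y]_t\le C\sum_i\lambda^i\|w(t-i)\|$. Put $\gamma=(3+\lambda)/4$. Iterating, and then using (6) and the Cauchy–Schwarz inequality, we obtain
$$a(t)^2\le C\Big(\gamma^t+\sum_{\tau\le t}\gamma^{t-\tau}\|w(\tau)\|^2+X(t)\Big),\qquad X(t)=\sum_{\text{bad }\tau\le t}\gamma^{t-\tau}U(\tau).\tag{12}$$

For a nonnegative sequence $f$, let $\Lambda[f]=\sup\sum_if(t_i)/\sqrt i$, the supremum being over finite lists of distinct times. This functional is monotone, homogeneous and subadditive, and shifts do not increase it. If it is finite, then $\Lambda[f]=\sum_if_i^*/\sqrt i$, where $f^*$ is the decreasing rearrangement. In that case $f_i^*\le\Lambda[f]/\sqrt i$, and so
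$$\sum_tf(t)^2\le\Lambda[f]^2,\qquad\int_0^\infty\#\{t:f(t)>z\}^{1/2}dz=\sum_if_i^*\big(\sqrt i-\sqrt{i-1}\big)\le\Lambda[f].\tag{13}$$

Fix $n$, and let $k\ge0$ satisfy $2^k\le1+\Lambda_n<2^{k+1}$. Put $n_k=\sup\{n':1+\Lambda_{n'}<2^{k+1}\}\le\infty$ and
$$W(t)=\gamma^t+\sum_{\tau<n_k}\gamma^{|t-\tau|}\|w(\tau)\|^2,\qquad V(t)=W(t)\wedge U(t).$$
The sequence $W$ is deterministic and depends on $n$ only through $k$. It satisfies $W(t+i)\le\gamma^{-i}W(t)$. By subadditivity, $\Lambda[W]\le C2^k$.

Let $J$ be the number of epochs begun before time $n$. Put
$$\mathcal X=\sum_{\text{bad }j\le J}m_jU_j,\qquad\bar a=\max_{t<n}a(t).$$
From (12) and $a(t)^2\le U(t)$, for $t<n$,
$$a(t)^2\le C\big(V(t)+X(t)\big),\qquad\sum_{t<n}X(t)\le C\mathcal X,\qquad\bar a^2\le C(2^k+\mathcal X).\tag{14}$$

**Step 3: the total cost of restarts.** Only epochs and episodes begun before $n$ are counted. Let $N(z)=\#\{t:W(t)>z\}$. Let $\bar m_e,\bar U_e$ be the last values of $m,U$ in episode $e$. Define
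$$T_j=m_j^{-1/2}\int_0^{U_j}\big(N(z)\wedge m_j\big)\,dz,\qquad S_e=\int_0^{\bar U_e}\big(N(z)\wedge\bar m_e\big)^{1/2}dz .$$
Write $V(t)=\int_0^{U(t)}\mathbf 1\{W(t)>z\}\,dz$. Epoch $j$ has at most $hm_j$ times, and episode $e$ has at most $2h\bar m_e$ times before $n$. Hence, using Minkowski's inequality for the second bound,
$$\sum_{t\in\text{epoch }j}V(t)\le h\sqrt{m_j}\,T_j,\qquad\Big(\sum_{t\in\text{episode }e,\ t<n}V(t)^2\Big)^{1/2}\le CS_e.\tag{15}$$
The sum of $(N\wedge m)/\sqrt m$ over $m=1,2,4,\dots,\bar m_e$ is at most $C(N\wedge\bar m_e)^{1/2}$. So the $T_j$ of episode $e$ sum to at most $CS_e$.

If episode $e$ is not the last, then $g_{e+1}>2\bar U_e=2\bar m_eg_e$. Splitting the integral at $g_e$ gives
$$S_e\le g_e\sqrt{\bar m_e}+\int_{g_e}^{g_{e+1}}\sqrt{N(z)}\,dz\le g_{e+1}+\int_{g_e}^{g_{e+1}}\sqrt{N(z)}\,dz .$$
These ranges of integration do not overlap. The $g_e$ at least double and are at most $2\bar a^2$, so $\sum_eg_e\le4\bar a^2$. For the last episode, $S_e\le\Lambda[W]$ by (13). Altogether $\sum_eS_e\le4\bar a^2+2\Lambda[W]$, and therefore
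$$\sum_{j\le J}T_j+\sum_eS_e\le C(2^k+\mathcal X).\tag{16}$$

**Step 4: a pathwise bound.** Let $\mathcal P$ be the sum of $V(t)$ over the starting times $t<n$ of probing blocks. Within an episode, $V(t+i)\le2(1+i)\gamma^{-i}V(t)$. Since $\lambda<\gamma$, (14) gives
$$\sum_{t<n}a(t)^2\sum_{i=0}^{t-t_0}\lambda^i\chi(t-i)\le C\sum_{t<n}\chi(t)V(t)+C\mathcal X\le C(\mathcal P+\mathcal X).$$
Combining Theorem 1 with (14)–(16), we get
$$\overline{\mathcal R}_n\le C\Big(2^k+\mathcal X+\mathcal P+\sum_{j\le J}\epsilon_j^2\sqrt{m_j}\,T_j\Big).\tag{17}$$
The compensator $\mathcal P^c$ of $\mathcal P$ is the sum of $\eta V(t)$ over all block starts $t<n$. By (15) and (16),
$$\mathcal P^c\le h\sum_{j\le J}\eta_j\sqrt{m_j}\,T_j\le C\sqrt{\mu_J}\,(2^k+\mathcal X).\tag{18}$$

**Step 5: proof of (i).** The first epoch of an episode is never bad. Epoch $j+1$ can be bad only on $\mathcal C_j$ with $2m_j>\mu$, and then $m_{j+1}U_{j+1}=4m_j^2g_e$. The event $\{j\le J\}$ belongs to $\mathcal F_j$. By (10), (11) and (14),
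$$\mathbb E\mathcal X\le C\,\mathbb E\Big[\sum_eg_e\Big]\sum_{m\ge1}m^2e^{-c\sqrt{\mu m}}\le C\,(2^k+\mathbb E\mathcal X)\sum_{m\ge1}m^2e^{-c\sqrt{\mu m}} .$$
The expectation is finite, since there are finitely many random outcomes before time $n$. The series tends to zero as $\mu\to\infty$. For a large enough constant $\mu$, we conclude that $\mathbb E\mathcal X\le2^k$. Then (18) gives $\mathbb E\mathcal P=\mathbb E\mathcal P^c\le C2^k$.

Consider the last sum in (17). The first epoch of an episode contributes at most $CT_j$. On $\mathcal C_j$ we have $\sqrt{m_{j+1}}\,T_{j+1}\le4\sqrt{m_j}\,T_j$, because $N$ is nonincreasing. The variable $T_j$ is $\mathcal F_j$-measurable, and (10) gives
$$\mathbb E[\epsilon_{j+1}^2\mathbf 1_{\mathcal C_j}\mid\mathcal F_j]\le C/\sqrt{m_j}.$$
So the expectation of this sum is at most $C\,\mathbb E\sum_{j\le J}T_j\le C2^k$. As $2^k\le1+\Lambda_n$, this proves (i).

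**Step 6: proof of (ii).** Apply (10) with failure probability $\delta^2/(4j^2)$. With probability at least $1-\delta/2$, every completed epoch satisfies
$$\epsilon_{j+1}^2\le\frac{C\log(2j/\delta)}{\eta_jm_j},$$
where $C$ does not depend on $\mu$. If $m_{j+1}>\mu_{j+1}$, then (11) bounds the right side by $2C/\mu$. This is at most $\epsilon_0^2$ for a large enough constant $\mu$. So no epoch is bad, and $\mathcal X=0$ for all $n$.

On the same event,
$$\epsilon_j^2\le C\sqrt{\mu_j/m_j}\qquad\text{for all }j.\tag{19}$$
This follows from (11) when $m_j>\mu_j$, and from $\epsilon_j\le C$ otherwise.

For each fixed $k$, the process $\mathcal P-\mathcal P^c$ is a martingale in $n$. Its increment at time $t$ is bounded by the deterministic number $W(t)$, and $\sum_tW(t)^2\le C4^k$ by (13). Apply the maximal Azuma–Hoeffding inequality with failure probability $\delta^2/(4(k+1)^2)$. With probability at least $1-\delta/2$, for all $k$ and $n$,
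$$\mathcal P\le\mathcal P^c+C2^k\log^{1/2}\big(2(k+1)/\delta\big).$$

On the intersection of the two events, (16)–(19) give, for every $n$,
$$\overline{\mathcal R}_n\le C2^k\Big(\sqrt{\mu_J}+\log^{1/2}\big(2(k+1)/\delta\big)\Big).$$
Since $m_J\le n$, we have $2^J\le U_J\le2n\bar a^2\le Cn2^k$. Thus $J$ and $k+1$ are at most $C\log(2+n+\Lambda_n)$, and the regret bound follows.

As $X\equiv0$, (12) gives $a(t)^2\le C\bar w_n^2$ for $t\le n$. This proves the bound on the state.

For identification, suppose an episode starts at $0<t_0\le n$, interrupting epoch $j$. Then
$$t_0\le h\sum_{i\le j}m_i\le\frac h2\sum_{i\le j}U_i\le hU_j<h\,a(t_0)^2\le C\bar w_n^2 .$$
So if $n\ge C\bar w_n^2$ with $C$ large, the episode containing $n$ started by time $n/2$. The epoch $j$ containing $n$ then has $m_j\ge n/(4h)$ and $2^j\le U_j\le Cn^2$. Substitution in (19) completes the proof. ∎

### A.4 Proof of Corollary 1

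Put $q=4+\alpha$. By Hölder's inequality,
$$\Lambda_n\le Cn^{1/2}\Big(\frac1n\sum_{t<n}\|w(t)\|^q\Big)^{2/q}.$$
Let $\nu=\alpha/(q+\alpha)$ and $z=n^{1-\nu}$. The probability that $\|w(t)\|^q>z$ for some $1\le t<n$ is at most $Cn\exp(-cn^\nu)$.

The variables $\|w(t)\|^q\wedge z$ are independent, lie in $[0,z]$, and have bounded means. By Chernoff's bound, their sum exceeds $Cn$ with probability at most $\exp(-n/z)=\exp(-n^\nu)$.

Since $1/\nu=2+4/\alpha$, these probabilities sum to at most $\delta$ over $n\ge n_0$. Outside this event, $\Lambda_n\le C\sqrt n$ for all $n\ge n_0$. Now apply Theorem 3(ii) conditionally on $w$. ∎

### A.5 Proof of Theorem 4

For integers $k\ge2$, let $C_k\ge1$ be the constant of Theorem 3 for $\kappa=k$, and put $\Phi_k=\prod_{i=2}^k(2C_i)$. Choose times $0=\tau_2<\tau_3<\cdots$ with $\omega(\tau_k)\ge\Phi_k^3$ for $k\ge3$. During *stage* $k$, the interval $[\tau_k,\tau_{k+1})$, run a fresh copy of the regulator of Theorem 3(ii), with $\kappa=k$ and failure probability $2^{-k}\delta$.

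Let $k_0\ge3$ be such that Assumption 2 holds for all $\kappa\ge k_0$. Conditionally on the past, stage $k$ faces the fixed disturbance $x(\tau_k),w(\tau_k+1),\dots$. So with probability at least $1-\delta$, the conclusions of Theorem 3(ii) hold in every stage $k\ge k_0$. Work on this event, and let $C'$ change from line to line.

The bound $\|v(t)\|\le Ca(t)$ holds whatever the true system is. The time $\tau_{k_0}$ does not depend on $\delta$ or $w$. Hence the squared states up to time $\tau_{k_0}\wedge(n-1)$, and the cost before time $\tau_{k_0}\wedge n$, are at most $C'(1+\Lambda_n)$.

For $k\ge k_0$ with $\tau_k<n$, put $z_k=1+\Lambda_n+\|x(\tau_k)\|^2$. The state bound gives $z_{k+1}\le2C_kz_k$, so $z_k\le C'\Phi_k(1+\Lambda_n)$.

In stage $k$, Theorem 3 compares the regulator with $\pi^\star$ restarted from $x(\tau_k)$. That trajectory differs from the original trajectory $x^\star$ of $\pi^\star$ by
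$$(A_0+B_0L(\theta_0))^{t-\tau_k}\big(x(\tau_k)-x^\star(\tau_k)\big).$$
Since $\|x^\star(t)\|^2\le C'\Lambda_n$ for $t<n$, the two total costs differ by at most $C'z_k$. Stage $k$ therefore contributes at most
$$C_kz_k\log^{1/2}\big(2^k\delta^{-1}\log(2+n+z_k)\big)+C'z_k\le C'\Phi_k^3(1+\Lambda_n)\,\ell_n^{1/2}$$
to $\mathcal R_n$. The $\Phi_k$ at least double, and $\Phi_k^3\le\omega(n)$ whenever $k\ge3$ and $\tau_k<n$. Summing over the stages proves the theorem. ∎

### A.6 Proof of Theorem 5

Here constants depend only on $\mathcal U,Q,R$. Put $\Sigma=\sum_{t<n}\sigma_t^2/\sqrt{t+1}$.

**The prior.** Choose a closed ball in $\mathcal U$ on which $A$ is invertible. Draw $\theta=[A,B]$ from a density $\varpi$ that is the square of a smooth function supported in the interior of this ball.

Let $f$ be an even density on $\mathbb R^p$ that is the square of a smooth function supported in the unit ball. Independently of $\theta$, draw independent $w(t)$ with densities $f_t(\cdot)=\sigma_t^{-p}f(\cdot/\sigma_t)$. Both $\varpi$ and $f$ have finite Fisher information.

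It suffices to bound the regret averaged over $\theta$ and $w$. By conditioning on its randomization, we may assume that the policy is deterministic. Write $K=K(\theta)$, $L=L(\theta)$ and $D_\star=A+BL$. The Riccati equation gives
$$K=Q+D_\star'KA=Q+L'RL+D_\star'KD_\star,\qquad RL+B'KD_\star=0.\tag{20}$$
Put $d(t)=u(t)-Lx(t)$ and $\varepsilon_t=\mathbb E\|d(t)\|^2$.

**Regret controls the deviations.** Mark the signals of $\pi^\star$ by $\star$, and put $\tilde x=x-x^\star$ and $\tilde s=s-s^\star$. Then
$$\mathcal R_n=\sum_{t<n}\big(\|\tilde s(t)\|^2+2s^\star(t)'\tilde s(t)\big).$$
Since $s^\star$ is bounded, we may assume that $\tilde s$ is square integrable, as otherwise the average regret is infinite. By (20),
$$s^\star(t)'\tilde s(t)=x^\star(t)'K\tilde x(t)-\big(D_\star x^\star(t)\big)'K\tilde x(t+1).$$
We have $\tilde x(0)=0$, and $\tilde x(t+1)$ does not depend on $w(t+1)$. So the expectations telescope, leaving only the final term. Since $\|\tilde x(n)\|\le C\|\tilde s(n-1)\|$,
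$$\mathbb E\mathcal R_n\ge\frac12\sum_{t<n}\mathbb E\|\tilde s(t)\|^2-C\,\mathbb E\|x^\star(n-1)\|^2 .$$
Monotonicity gives $\sigma_t^2\le\Sigma/\sqrt{t+1}$. As $D_\star$ is uniformly stable on the ball, $\mathbb E\|x^\star(n-1)\|^2\le C\Sigma/\sqrt n$. Finally $\|d(t)\|\le C\|\tilde s(t)\|$, so
$$\mathbb E\mathcal R_n\ge c\sum_{t<n}\varepsilon_t-C\Sigma/\sqrt n.\tag{21}$$

**A direction that is hard to learn.** The derivative of the Riccati equation with respect to $K$ is the invertible map $X\mapsto X-D_\star'XD_\star$. So $K$ and $L$ are smooth in $\theta$.

Following [3], let $\partial$ denote differentiation in the direction $[-\Delta L,\ \Delta]$, where $\Delta\in\mathbb R^{p\times r}$. Then $\partial D_\star=B\,\partial L$. Differentiating (20) gives $\partial K=D_\star'(\partial K)D_\star$, hence $\partial K=0$, and then
$$\partial L=-(R+B'KB)^{-1}\Delta'KD_\star .$$
The matrix $D_\star$ is invertible, because $A=(I+BR^{-1}B'K)D_\star$. We can therefore choose a smooth $\Delta(\theta)$ such that $\partial L=e_1e_1'\in\mathbb R^{r\times p}$ throughout the ball. Call the resulting vector field $\mathcal V$. With the data held fixed, $\partial\big(Ax(t)+Bu(t)\big)=\Delta\,d(t)$.

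**Information inequality.** Fix $t<n$. The joint density of $(\theta,x(0),\dots,x(t))$ is
$$\mathsf p=\varpi(\theta)f_0(x(0))\prod_{\tau<t}f_{\tau+1}\big(x(\tau+1)-Ax(\tau)-Bu(\tau)\big).$$
For fixed data, it is smooth and compactly supported in $\theta$, and its gradient vanishes wherever $\mathsf p=0$.

Let $\Psi=\operatorname{sign}(x_1(t))\,d_1(t)$, so that $\partial\Psi=-|x_1(t)|$. Integrate the identity $\int\operatorname{div}(\Psi\,\mathsf p\,\mathcal V)\,d\theta=0$ over the data. This gives $\mathbb E|x_1(t)|=\mathbb E[\Psi\mathcal S]$, where
$$\mathcal S=\frac{\operatorname{div}(\varpi\mathcal V)}\varpi-\sum_{\tau<t}\nabla\log f_{\tau+1}\big(w(\tau+1)\big)'\Delta\,d(\tau).$$
Each term of the sum has mean zero given $\theta$ and the past. So all the terms of $\mathcal S$ are orthogonal, and
$$\mathbb E\mathcal S^2\le CI_t,\qquad I_t=1+\sum_{\tau<t}\frac{\varepsilon_\tau}{\sigma_{\tau+1}^2}.$$
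By symmetry of $w(t)$, we have $\mathbb E|x_1(t)|\ge\mathbb E|w_1(t)|=c\sigma_t$. The Cauchy–Schwarz inequality now gives $\varepsilon_t\ge c\sigma_t^2/I_t$.

**Summation.** By definition, $\varepsilon_{t-1}=\sigma_t^2(I_t-I_{t-1})$ for $1\le t<n$. With $I_{-1}=1$, the last two relations give
$$C\sum_{t<n}\varepsilon_t\ge\sum_{t<n}\sigma_t^2\Big(\frac1{I_t}+I_t-I_{t-1}\Big).$$
Since $I_t$ is nondecreasing, for every $1\le k\le n$,
$$\sum_{t<k}\Big(\frac1{I_t}+I_t-I_{t-1}\Big)\ge\frac k{I_{k-1}}+I_{k-1}-1\ge2\sqrt k-1\ge\sum_{t<k}\frac1{\sqrt{t+1}}.$$
As $\sigma_t$ is nonincreasing, summation by parts yields $C\sum_{t<n}\varepsilon_t\ge\Sigma$. By (21), $\mathbb E\mathcal R_n\ge(c-Cn^{-1/2})\Sigma$, which proves the theorem for $n\ge n_1$. ∎
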